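\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\vol}{vol}

\title[Densest three-dimensional grid codes]{The Exact Density of Three-Dimensional Grid Codes of Even or Large Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The largest density of a subset of $\Z^3$ with minimum Manhattan distance at least $d$ is determined exactly for every even $d$ and for every sufficiently large odd $d$ (the threshold is not explicit). No linearity is assumed. The answer is $1/N(d)$, where $N(d)$ is an explicit cubic quasi-polynomial. For the same $d$, this gives bounds for codes in three-dimensional grids whose ratio tends to $1$ as the sides grow. It also gives the least degree of a three-dimensional $d$-interleaving scheme, and the largest size of a Lee code in $\Z_m^3$ when $N(d)$ divides $m$. For large $d$, every periodic code of maximum density is a coset of a lattice.
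\end{abstract}

\maketitle

\section{Introduction}\label{S1}

A grid code is a subset of $\GG=\prod_{i=1}^n[0,m_i-1]\subseteq\Z^n$, with the Manhattan distance $\sum_i|x_i-y_i|$. The basic quantity is the largest size $\mathcal A_\GG(n,d)$ of a code with minimum distance at least $d$. Garc\'ia-Claro and Guti\'errez \cite{GG} gave Hamming and Gilbert--Varshamov bounds for it. As an application they proposed the case $n=3$, where one places as many well separated nodes as possible in a cubic material. In large three-dimensional grids their two bounds differ by a factor that tends to $64$ with $d$. Here we look for the true value.

This problem has been studied in several forms. Blaum, Bruck and Vardy \cite{BBV} asked for the least degree of a $d$-interleaving scheme, that is, the least number of colours in a colouring of $\Z^n$ in which points of equal colour are at distance at least $d$. They solved the planar case for all $d$. For $n=3$ they constructed lattice schemes from Minkowski's densest lattice packing of regular octahedra \cite{Mink}, which has density $18/19$. Lattices with large minimum Manhattan distance also give cubature rules, see \cite{CL}.

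Much less is known for codes that are not lattices. In $\Z^3$ the largest density is known for $d\le4$ and $d=6$, where perfect or diameter perfect codes exist \cite{GW,Etzion}. There are no perfect codes of radius at least $2$ in $\Z^3$ \cite{GMP}, and a recent preprint proves this in every dimension $n\ge3$ \cite{CHL}. These results do not identify the optimum. For large $d$, the best published upper bound that we know comes from the bound $0.9729\ldots$ for translative packings of octahedra \cite{DGOV}.

Let $d\ge2$, and let $\epsilon\in\{0,1\}$ be its parity. Let $a_1,a_2,a_3$ be integers of the same parity as $d$, with sum $2d+3\epsilon$, that differ from one another by at most $2$. Put
\[
N(d)=\tfrac14\bigl(d^3+\epsilon(d+1)(2d+1)-a_1a_2a_3\bigr).
\]
For $d=2,4,6,\dots$ these numbers are $2,12,38,92,178,304,486,\dots$. Our aim is the following result.

\begin{theorem}\label{main}
There is a constant $d_0$ such that the following statements hold if $d\ge2$ is even or $d\ge d_0$.
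\begin{enumerate}
\item For every three-dimensional grid $\GG$,
\[
\frac{m_1m_2m_3}{N(d)}\le\mathcal A_\GG(3,d)\le\frac{(m_1+d-1)(m_2+d-1)(m_3+d-1)}{N(d)}.
\]
In particular, the largest density of a code in $\Z^3$ with minimum distance at least $d$ is $1/N(d)$.
\item The least degree of a $d$-interleaving scheme on $\Z^3$ is $N(d)$.
\item If $m\ge d$, a code in $\Z_m^3$ with minimum Lee distance at least $d$ has at most $m^3/N(d)$ words. This size is attained if $N(d)\mid m$. If $d\ge d_0$, every code of this size is a coset of a subgroup.
\end{enumerate}
\end{theorem}

The constant $d_0$ comes from a compactness argument and is not computed. Some restriction on odd $d$ is necessary (Example \ref{five}). The contribution is the upper bound. Lattice constructions of the kind used for the lower bound appear in \cite{BBV} and in the work of Noskov, Osipov and others on cubature (see the tables in \cite{CL}), and we claim no novelty for them.

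The proof uses no computer. It is guided by the fact that the holes of Minkowski's packing are regular tetrahedra, six for each octahedron \cite{CJT}. Two general ideas are borrowed. One is to correct the volumes of Voronoi cells by transfers between neighbours, as in \cite{Hales}. The other is to treat defects separately from nearly crystalline regions, as in \cite{Theil}.

Section \ref{S2} fixes coordinates and describes the lattices. Sections \ref{S3} and \ref{S4} estimate the empty space next to one face of a ball. Section \ref{S5} adds up these estimates and settles even $d$. Section \ref{S6} determines the case of equality, and Section \ref{S7} uses it to settle all large $d$.

\section{Preliminaries}\label{S2}

Write $t_+=\max\{t,0\}$, and let $\Sigma v$ be the sum of the entries of a vector $v$. Let $\HH=\{u\in\R^4:\Sigma u=0\}$, with the norm $\|u\|=\max_i|u_i|$. Volume in $\HH$ is measured by projecting onto any three coordinates, so a ball of radius $D/2$ has volume $\frac23D^3$. The map
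\[
\iota(x)=(x_1-x_2-x_3,\;x_2-x_1-x_3,\;x_3-x_1-x_2,\;x_1+x_2+x_3)
\]
is an isometry from $\R^3$ with the Manhattan distance onto $\HH$, and it multiplies volumes by $4$. The set $\iota(\Z^3)$ consists of the integer vectors of $\HH$ whose entries all have the same parity.

A set is \emph{$D$-separated} if distinct points are at distance at least $D$. It is \emph{periodic} if it is invariant under a lattice of rank three. Sums over a periodic set, or over its pairs, are taken modulo the periods.

\begin{lemma}\label{lattice}
The set $\Z^3$ has a $d$-separated subgroup of index $N(d)$ for every $d\ge2$.
\end{lemma}

\begin{proof}
Take the three vectors of $\iota(\Z^3)$ whose first three entries are the rows of
\begin{equation}\label{matrix}
\begin{pmatrix}d&\epsilon&-a_1\\-a_2&d&\epsilon\\\epsilon&-a_3&d\end{pmatrix}.
\end{equation}
The determinant is $d^3+\epsilon+\epsilon d(a_1+a_2+a_3)-a_1a_2a_3=4N(d)$. With indices modulo $3$, the combination $u$ with integer coefficients $z_1,z_2,z_3$ has
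\[
u_j=dz_j+\epsilon z_{j-1}-a_{j+1}z_{j+1}\quad(j\le3),\qquad -u_4=\sum_j(d+\epsilon-a_j)z_j .
\]
Suppose that $\|u\|<d$ and some $z_j$ is positive. The numbers $d+\epsilon-a_j$ are nonnegative with sum $d$, so not all $z_j$ are positive. Choose $j$ with $z_j\ge1$ and $z_{j+1}\le0$. Then $u_j<d$ forces $z_{j-1}\le-1$, and so $u_{j-1}\le-d$, a contradiction. The same applies to $-u$, so $u=0$.
\end{proof}

Let $\Lambda$ be half of the lattice in $\HH$ obtained for $d=6$. It has covolume $19$ and is generated by any three of
\[
\bb_1=(3,0,-2,-1),\quad \bb_2=(-2,3,0,-1),\quad \bb_3=(0,-2,3,-1),\quad \bb_4=(-1,-1,-1,3),
\]
whose sum is zero. Its images under permutations of the coordinates are called \emph{Minkowski lattices}.

\begin{remark}\label{short}
The vectors of norm $3$ in $\Lambda$ are the fourteen vectors $\pm\bb_i$ and $\bb_i+\bb_j$ $(i\ne j)$. Each has exactly one entry $\pm3$. Indeed, let $|3z_j-2z_{j+1}|\le3$ for all $j$ and $|\Sigma z|\le3$. Then $z_j\ge2$ would give $z_{j+1}\ge2$ and $\Sigma z\ge6$. So all $|z_j|\le1$, and the values $1$ and $-1$ cannot both occur.
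\end{remark}

\section{Faces and holes}\label{S3}

Let $X\subseteq\HH$ be $D$-separated. We treat two settings together.
\begin{itemize}
\item In the \emph{real setting}, $D=3$ and $q=q'=1$.
\item In the \emph{integral setting}, $X\subseteq\Z^4$, $D\ge4$ is an integer not divisible by $3$, $q=\lfloor D/3\rfloor$ and $q'=q+1$.
\end{itemize}
For a \emph{height} $h\in(0,q')$, define $\sigma=\sigma(h)$ and $\theta=\theta(h)$ by
\[
\sigma=q+q'-2h,\ \ \sigma\theta=qq'-h^2\quad(h<q),\qquad\qquad \sigma=(q'-h)^2,\ \ \theta=q\quad(h\ge q).
\]
The function $\theta$ is nondecreasing and $q/2\le\theta\le q$. The line $\ell\mapsto\sigma(\ell-\theta)$ is the chord of the convex function $(\ell-h)_+^2$ between $q$ and $q'$, or its tangent if $q=q'$. Hence
\begin{equation}\label{chord}
(\ell-h)_+^2\ge\sigma(\ell-\theta)_+\qquad\text{for }\ell\notin(q,q').
\end{equation}

A \emph{face} of $x\in X$ is a triple $F=(x,s,l)$ with $s=\pm1$ and $l\in\{1,2,3,4\}$. The \emph{label} of $y\in X$ is the vector $n$ with the three entries $n_i=s(x_i-y_i)$, $i\ne l$. Its \emph{gap} is
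\[
g=s(y_l-x_l)-D=\Sigma n-D.
\]
We call $y$ a \emph{neighbour} of $F$ if all $n_i<D$ and $0\le g<D$. Neighbours are identified with their labels. When a face is fixed, $i,j,k$ are the three indices other than $l$, in some order.

A neighbour has $n_i+n_j>0$ for all $i\neq j$. So its entries lie in $(-D,D)$, at most one is negative, and a negative entry is the smallest in absolute value. It has \emph{type $i$} if $n_i<0$, and \emph{type $0$} if no entry is negative.

Since gaps differ by less than $D$, two distinct neighbours can be ordered so that $n_i-n_i'\ge D$ for some $i$. Then $(n,n')$ is called a \emph{link}. In this case $n_i>0$ and $n'$ has type $i$. In particular, there is at most one neighbour of each type. We write $n^0$ and $n^i$ for them, and put
\[
p_{ij}=D-n^i_j>0,\qquad r_i=p_{ij}+p_{ik}.
\]
Since gaps are nonnegative,
\begin{equation}\label{fit}
r_i\le D+n_i^i<D,\qquad\text{and}\qquad r_i\le n_i\ \text{ if $(n,n^i)$ is a link.}
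\end{equation}
The pair $(n^0,n^i)$ is a link whenever both neighbours exist.

A neighbour is \emph{active} at height $h$ if $2g\le h$. Then $g\le q/2$ in both settings. A point $v\in\R_{>0}^3$ with $\Sigma v=D-h$ is \emph{exposed} if for every active $n$ there is an $i$ with $v_i>D-n_i$. Let $A_F(h)$ be twice the area of the set of these points, projected onto any two coordinates.

\begin{lemma}\label{cell}
There are pairwise disjoint sets $W_x$, $x\in X$, with
\[
\vol W_x=\tfrac23D^3+\tfrac18\sum_F\int_0^{q'}A_F(h)\,dh,
\]
where $F$ runs over the eight faces of $x$.
\end{lemma}

\begin{proof}
By symmetry let $x=0$ and $s=1$. Send an exposed point $v$ of height $h$ to the point $u\in\HH$ given by
\[
u_l=R:=D/2+h/4,\qquad u_i=v_i+R-D\quad(i\ne l).
\]
Then $|u_i|<D-R<R$. Suppose that $\|u-y\|\le R$ for some $y\in X\setminus\{0\}$. Then $|y_i|<D$ for $i\ne l$ and $0\le y_l\le D+h/2$. So $y_l\ge D$, and $y$ is an active neighbour. Moreover $v_i\le D+y_i=D-n_i$ for all $i\ne l$, a contradiction. Thus $x$ is the unique point of $X$ nearest to $u$, and $u$ determines the face.

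Let $W_x$ be the union of the open ball of radius $D/2$ about $x$ and the images of the exposed points of its faces. The map $v\mapsto(u_i)_{i\neq l}$ is affine with determinant $1/4$, which gives the formula.
\end{proof}

For $w\in\R^3_{\ge0}$, consider the open tetrahedron
\[
\Delta(w)=\{v: v_i>w_i\text{ for all }i,\ \Sigma v<D\},
\]
of \emph{size} $\ell=D-\Sigma w$. It is empty if $\ell\le0$. Two tetrahedra are disjoint if and only if $\sum_i\max\{w_i,w_i'\}\ge D$. We say that $\Delta(w)$ \emph{avoids} $n$ if $w_i\ge D-n_i$ for some $i$. It avoids $n^i$ if $w_j\ge p_{ij}$, or $w_k\ge p_{ik}$, or $w_j+w_k\ge r_i$. A \emph{hole} is a tetrahedron that avoids all active neighbours.

The \emph{value} of a family of disjoint holes is the sum of $(\ell-\theta)_+$ over its members. Let $V=V_F(h)$ be the largest value of a family of at most six disjoint holes, with integer vertices $w$ in the integral setting. A hole contributes $(\ell-h)_+^2$ to $A_F(h)$. By \eqref{chord},
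\[
\omega_F(h):=A_F(h)-\sigma V_F(h)\ge0 .
\]

\section{The face inequality}\label{S4}

Three disjoint holes of total size $D$ have value at least $D-3\theta$. A face can do worse, because a link can cut a hole in two. In compensation, a link forces a label with an entry near zero on another face, which removes a hole there. We now measure both effects.

Fix $F$ and $h$. Call an entry $t$ of a label \emph{small} if $|t|\le q/2$. A label has at most two small entries. Put
\[
\pi(t)=\min\{1,t_+/\theta\},\qquad \rho(t)=\begin{cases}1-|t|/\theta&\text{if $t$ is small,}\\0&\text{otherwise.}\end{cases}
\]
The \emph{weight} of a link $(n,n^i)$ is
\[
\psi=\theta\,\pi(p_{ij}+n_j)\,\pi(p_{ik}+n_k).
\]
Let $\Psi$ be the total weight of the links between active neighbours. For any neighbour $m$, active or not, let
\[
\Pi(m)=\prod_j\pi(D-m_j),\qquad \gamma(m)=\Pi(m)\sum_j\rho(m_j)^2,\qquad\text{and put}\qquad \Gamma=\theta\sum_m\gamma(m).
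\]

\begin{lemma}\label{gamma}
The following bounds hold.
\begin{enumerate}
\item $\Gamma\le\theta$.
\item Suppose that small entries occur, but no neighbour has two of them. Then $\Gamma\le\theta-c$, where $c$ is the least absolute value of an entry of a neighbour.
\item If $n^0$ is active, then $\Gamma\le C_0:=\sum_i(\theta-n_i^0)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e=1,2$, take a random point $\xi\in(0,\theta)^3$ with independent entries and $\Pr(\xi_j>t)=(1-t/\theta)^e$. Let $P_e(m)$ be the probability that $\xi\in\prod_j(-m_j,D-m_j)$. These boxes are disjoint, so $\sum_mP_e(m)\le1$.

Let $m$ have a small entry, and write $\pi_j=\pi(D-m_j)$. Put $\rho_0=1$ if $m$ has type $0$, and $\rho_0=\rho(m_i)$ if it has type $i$. Then
\[
P_1(m)=\rho_0\Pi(m),\qquad P_2(m)=\rho_0^2\prod_j\pi_j(2-\pi_j).
\]
If $m_i$ is the only small entry, then $\rho(m_i)\le\rho_0$. Hence $\gamma(m)\le\rho(m_i)P_1(m)$, which proves (2), and also $\gamma(m)\le P_2(m)$.

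Suppose that $m_i\le m_j$ are both small. Then $\Pi(m)=\pi_k\le(m_i+m_j)/\theta$. If $m_i\ge0$, then $\rho(m_i)+\rho(m_j)\le2-\pi_k$. If $m_i<0$, then $\rho(m_j)\le\rho_0-\pi_k\le\rho_0(1-\pi_k)$. In both cases $\gamma(m)\le\rho_0^2\pi_k(2-\pi_k)=P_2(m)$. This proves (1).

For (3), note that $\theta\gamma(n^0)\le\Pi(n^0)C_0$. This suffices unless some $n^i$ has a small entry, so let $n^i_i=-t$ with $t\le q/2$. Then $n_i^0\ge D-t$. Since $n^0$ has gap at most $q/2$, this happens for only one $i$, and $n_j^0+n_k^0\le t+\theta$. Hence $C_0\ge\theta-t$ and $\Pi(n^0)\le t/\theta$. Finally
\[
\theta\gamma(n^i)\le\theta P_2(n^i)\le\theta(1-t/\theta)^2\le(1-t/\theta)C_0 .\qedhere
\]
\end{proof}

\begin{theorem}[Face inequality]\label{face}
In both settings, every face and every height satisfy
\[
A_F(h)+\sigma\Psi\ \ge\ \sigma(D-3\theta+\Gamma)+\min\{\omega_F(h),1/4\}.
\]
\end{theorem}

\begin{proof}
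Except in one case, which is treated directly, we prove the sufficient inequality
\begin{equation}\label{goal}
V+\Psi\ge D-3\theta+\Gamma .
\end{equation}
By Lemma \ref{gamma}(1), this holds whenever $V+\Psi\ge D-2\theta$. All vertices are written in the order $(w_i,w_j,w_k)$. They are integral in the integral setting.

\emph{Step 1: thin links.} Suppose that a link $(n,n^i)$ of active neighbours has both $e_j=p_{ij}+n_j$ and $e_k=p_{ik}+n_k$ in $(0,\theta)$. We claim that $\Delta(n_j+n_k,p_{ij},p_{ik})$ is a hole. It avoids $n$ and $n^i$. Any other neighbour $m$ differs from $n$ by at least $D$ in entry $j$ or $k$, say $j$. If $m_j\ge n_j+D$, then $D-m_j\le-n_j\le w_j$. Otherwise $m=n^j$ and $r_j\le n_j\le w_i+w_k$. This proves the claim, and so
\[
V+\Psi\ge D-e_j-e_k-\theta+e_je_k/\theta\ge D-2\theta.
\]
We may therefore assume that every link of active neighbours has
\begin{equation}\label{min}
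\psi=\bigl(\min\{p_{ij}+n_j,\ p_{ik}+n_k,\ \theta\}\bigr)_+ .
\end{equation}

If there is no active neighbour of type $i$, put $p_{ij}=p_{ik}=r_i=0$. By \eqref{fit}, for all $i\neq j$,
\begin{equation}\label{W}
r_i+p_{ji}\le D\quad\text{or}\quad r_j+p_{ij}\le D .
\end{equation}
Comparing the left sides, we see that the first inequality holds whenever $p_{ik}\le p_{jk}$.

\emph{Step 2: $n^0$ is active.} Here $r_i\le n_i^0$. If $\sum r_i<D$, increase the larger of $p_{ij},p_{ik}$ for each $i$, keeping $r_i\le n_i^0$, until $\sum r_i=D$. In the integral setting use integer steps. Then \eqref{W} still holds. For each pair of indices, named so that $p_{ik}\le p_{jk}$, take
\[
\Delta_{ij}=\Delta(D-r_i,\,p_{ij},\,0),\qquad \Delta_{ji}=\Delta(p_{ji},\,\max\{D-r_j,r_i\},\,0).
\]
Their sizes are $p_{ik}$ and $p_{jk}-(r_i+r_j-D)_+\ge0$.

For every $i$, the tetrahedra $\Delta_{ij},\Delta_{ik}$ have $w_i\ge D-r_i$. They are disjoint and avoid $n^0$ and $n^i$. Now let a pair be named as above. Then $\Delta_{ij},\Delta_{ik}$ have $w_i\ge D-r_i\ge p_{ji}$, so they avoid $n^j$. Both $\Delta_{ji}$ and $\Delta_{jk}$ have $w_j+w_k\ge r_i$, so they avoid $n^i$ and are disjoint from $\Delta_{ij},\Delta_{ik}$. (Only active neighbours are meant here.) Thus we have six disjoint holes.

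According as $0$, $1$, $2$ or $3$ of the numbers $r_i+r_j-D$ are positive, the total size has the form $\sum r_i$, $D+r_k$, $2D-r_i$ or $3D-\sum r_i$. Each of these is at least $D$. Therefore
\[
V\ge D-\sum_i\min\{n_i^0,\theta\}-\sum_i\min\{p_{ij},p_{ik},\theta\}.
\]
The last sum was not changed by the enlargement, and by \eqref{min} it is at most $\Psi$. So $V+\Psi\ge D-3\theta+C_0$, and Lemma \ref{gamma}(3) gives \eqref{goal}.

\emph{Step 3: three estimates when no neighbour of type $0$ is active.} We use the following way of \emph{splitting}. Let $\Delta(w)$ have size $\ell$, and suppose that $p_{ij}-w_j$ and $p_{ik}-w_k$ are positive with sum at most $\ell$. Let $t$ be the smaller of them. Raising the corresponding entry of $w$ by $t$, or the other one by $\ell-t$, gives two disjoint tetrahedra that avoid $n^i$. Their sizes are $\ell-t$ and $t$.

Fix $k$, and name the other indices so that $p_{ik}\le p_{jk}$. Let $\psi_k$ be the part of $\Psi$ coming from links between $n^i$ and $n^j$. The tetrahedra
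\[
U=\Delta(p_{ji},D-r_j,0),\qquad Z=\Delta(0,0,p_{jk})
\]
are disjoint, of sizes $p_{jk}$ and $D-p_{jk}$. Among the active neighbours, $Z$ avoids $n^i$ and $n^j$, while $U$ avoids $n^j$ and, by \eqref{W}, also $n^k$.

Put $e=p_{ij}+r_j-D$. If $e\le0$, then $U$ is a hole. If $e>0$, then $n^i,n^j$ are active and $(n^i,n^j)$ is not a link. So $(n^j,n^i)$ is a link, of weight at least $\min\{e,p_{ik},\theta\}$ by \eqref{fit} and \eqref{min}. Also $e+p_{ik}\le p_{jk}$ by \eqref{W}, so $U$ can be split. In both cases the holes in $U$ show that
\begin{equation}\label{e1}
V+\psi_k\ge\max\{p_{ik},p_{jk}\}-\theta .
\end{equation}
Raising one entry of the vertex of $Z$ by $\min\{p_{ki},p_{kj}\}$ turns $Z$ into a further hole. Hence
\begin{equation}\label{e2}
V+\psi_k\ge D-2\theta-\min\{p_{ki},p_{kj}\}.
\end{equation}
Finally we show that
\begin{equation}\label{e3}
V+\psi_k\ge D-3\theta\quad\text{if $n^k$ is the second member of a link of active neighbours.}
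\end{equation}
If $r_k\le D-p_{jk}$, split $Z$. Otherwise $r_k+p_{ik}\le D$ by \eqref{fit}, and $r_j+p_{kj}\le D$ by \eqref{W}. Then $\Delta(p_{ki},0,D-r_k)$ and $\Delta(0,p_{kj},p_{jk})$ are holes, disjoint from each other and from $U$. In both cases we have added two holes of total size $D-p_{jk}$ to those in $U$, which gives \eqref{e3}. The three estimates are symmetric in $i$ and $j$, so we now drop the naming convention.

\emph{Step 4: conclusion when no neighbour of type $0$ is active.} If some type $k$ has no active neighbour, \eqref{e2} gives $V+\Psi\ge D-2\theta$. So let all three be active. If no neighbour has a small entry, then $\Gamma=0$ and \eqref{e3} applies for some $k$.

Suppose that Lemma \ref{gamma}(2) applies. We need $V+\Psi\ge D-2\theta-c$. If $n_k^0=c$, then $r_k\le c$ and we use \eqref{e2}. Otherwise $n^j_j=-c$ for some $j$. Take $k\ne j$. If $(n^k,n^j)$ is a link, then $p_{kj}\le c$ and we use \eqref{e2} again. If not, $(n^j,n^k)$ is a link of weight at least $\min\{p_{ki},p_{kj},\theta\}-c$. This weight is not part of $\psi_k$, and adding it to the better of \eqref{e2} and \eqref{e3} gives the claim.

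It remains to consider a neighbour with two small entries. If it is $n^j$, then $p_{jk}\ge D-\theta$ for some $k$, and \eqref{e1} suffices. If it is $n^0$, then $r_i,r_k\le q/2$ for two indices $i,k$. The neighbour $n^i$ removes at most $2p_{ij}p_{ik}\le q^2/8$ from $A_F(h)$, and so does $n^k$. The tetrahedra $U$ and $Z$, defined by the formulas above, avoid $n^j$ and have total size $D$. By convexity and $\sigma\le2(q'-h)$,
\[
A_F(h)\ge2(D/2-h)^2-q^2/4\ge\sigma(D-2\theta)+2(D/2-q')^2-q^2/4 .
\]
The last two terms add up to $1/4$ in the real setting. In the integral setting $r_i\ge2$, so $q\ge4$, and they add up to at least $(q-1)^2/2-q^2/4\ge1/2$. As $\Gamma\le\theta$, the theorem follows.
\end{proof}

\begin{example}
In $\Lambda$, two faces of each point have the single active neighbour $(1,1,1)$, and $\Psi=\Gamma=0$. Up to order, the other six have the active neighbours $(2,1,0)$ and $(-1,2,2)$, and $\Psi=\Gamma=\theta$. Every face has three holes of size $1$, and Theorem \ref{face} holds with equality.
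\end{example}

\section{Even minimum distance}\label{S5}

Consider a link whose larger gap is $t$. Its \emph{credit} is $\frac18\int_{2t}^{q'}\sigma\psi\,dh$ if $2t<q'$, and $0$ otherwise. Let $K(x,y)$ be the total credit of the links on faces of $x$ whose second member is $y$. Put
\[
E(x)=\vol W_x+\sum_y\bigl(K(x,y)-K(y,x)\bigr).
\]
For periodic $X$ the transfers cancel, so the volume per point is at least the average of $E$.

\begin{theorem}\label{local}
In either setting, write $D=\ell_1+\ell_2+\ell_3$ with $\ell_i\in\{q,q'\}$. Then every $x\in X$ satisfies
\[
E(x)\ge\tfrac23D^3+\tfrac13(\ell_1^3+\ell_2^3+\ell_3^3)+\tfrac18\sum_F\int_0^{q'}\min\{\omega_F(h),1/4\}\,dh .
\]
In particular, $E(x)\ge19$ in the real setting.
\end{theorem}

\begin{proof}
Direct integration gives
\[
\alpha:=3\int_0^{q'}\sigma=q^2+qq'+q'^2,\qquad \beta:=3\int_0^{q'}\sigma\theta=qq'(q+q'),
\]
and $\alpha\ell_i-\beta=\ell_i^3$. Also $\sum_yK(x,y)=\frac18\sum_F\int\sigma\Psi$. By Lemma \ref{cell} and Theorem \ref{face}, it remains to show that
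\begin{equation}\label{pay}
\sum_yK(y,x)\le\tfrac18\sum_{F\text{ a face of }x}\int_0^{q'}\sigma\Gamma .
\end{equation}

Take a link $(n,n')$ of positive credit on a face $(y,s,l)$.\footnote{Indices are now those of $\R^4$, so that $\{i,j,k,l\}=\{1,2,3,4\}$.} Let $n$ label the point $z$, let $n'$ label $x$ and have type $i$, and let $g,g'$ be the gaps. For the face $(x,-s,i)$, the point $z$ has gap $n_i-n_i'-D\in[0,D)$ and label
\[
m_j=n_j'-n_j,\qquad m_k=n_k'-n_k,\qquad m_l=g-g'.
\]
Since $\psi>0$, we have $m_j,m_k<D$. Also $|m_l|\le t:=\max\{g,g'\}\le q/2$. So $m$ is a neighbour, $m_l$ is small, and $\psi=\theta\Pi(m)$.

The face $(x,-s,i)$, the neighbour $m$ and the index $l$ determine the link, because $y$ is the neighbour of type $i$ of $(x,-s,l)$. Since $\rho(m_l)\ge1-t/\theta\ge0$, inequality \eqref{pay} will follow from
\[
\int_{2t}^{q'}\sigma\theta\,\Pi(m)\le\int_0^{q'}\sigma\theta\,\Pi(m)(1-t/\theta)^2 .
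\]
The factor $\Pi(m)$ is nonincreasing in $h$. The function $(1-t/\theta)^2-\mathbf 1_{h\ge2t}$ is nonnegative before $2t$ and nonpositive after it. So it is enough to prove the inequality without the factor $\Pi(m)$.

Three times the left side is then $\beta-6qq't+8t^3$. By the Cauchy--Schwarz inequality, three times the right side is at least $\beta-2\alpha t+\alpha^2t^2/\beta$. We thus need
\[
2(q'-q)^2t+8t^3\le\alpha^2t^2/\beta .
\]
The left side is at most $2(q+q')t^2$, since $t\le q/2$ and $t$ is an integer if $q'\ne q$. The inequalities $\alpha\ge3qq'$ and $\alpha\ge\frac34(q+q')^2$ give $\alpha^2/\beta\ge\frac94(q+q')$, which completes the proof.
\end{proof}

\begin{theorem}\label{even}
If $d$ is even, a periodic $d$-separated subset of $\Z^3$ has density at most $1/N(d)$.
\end{theorem}

\begin{proof}
Two adjacent points form a set of diameter $1$. The union of their balls of radius $1$ has $12$ points and diameter $3$. Averaging over translates settles $d=2$ and $d=4$.

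Let $d=2D\ge6$. Add $(1,0,0)$ to every codeword with odd coordinate sum. Codewords of different parity were at distance at least $d+1$, so the code stays $d$-separated. It also stays periodic, with the same density. Its image under $\frac12\iota$ is a $D$-separated subset of $\Z^4$. Apply Theorem \ref{local}, after rescaling to the real setting if $3\mid D$. With $\ell_i$ as equal as possible, the inverse density is at least
\[
\tfrac43D^3+\tfrac23\sum\ell_i^3=2\Bigl(D^3-\prod(D-\ell_i)\Bigr).
\]
This is $N(d)$, since $a_i=2(D-\ell_i)$.
\end{proof}

\begin{remark}
The real setting alone amounts to the bound $18/19$ for translative packings of octahedra. It shows that the inverse density of a code is at least $19d^3/108$. This equals $N(d)$ only if $6\mid d$. The shortfall has order $d$ for the other even $d$, and order $d^2$ for odd $d$.
\end{remark}

\section{Rigidity}\label{S6}

From now on we work in the real setting.

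\begin{theorem}\label{rigid}
Let $X$ be nonempty and $3$-separated. If $\omega_F(h)=0$ for every face $F$ and almost every $h$, then $X$ is a translate of a Minkowski lattice.
\end{theorem}

\begin{proof}
For small $h$ only the neighbours of gap zero are active. In this proof we consider only these neighbours and the holes they define.

\emph{Holes.} Let $\omega_F(h)=0$ with $h$ small. Since $(\ell-h)^2-\sigma(\ell-\theta)=(\ell-1)^2$, the exposed set at height $h$ is filled, up to a null set, by the sections of disjoint holes of size $1$. These sections have disjoint closures, because $h>0$. By connectedness, every hole of size greater than $h$ lies in one of these unit holes. Letting $h\to0$, we see that every nonempty hole lies in a unit hole, and that distinct unit holes are disjoint.

\emph{Faces.} Suppose that $n^0$ exists and $n_i^0>0$. Recall that $\Sigma n^0=3$ and $r_j\le n^0_j$. If $n^i$ does not exist, then $\Delta(3-n_i^0,0,0)$ is a maximal hole, so $n_i^0=1$. If $n^i$ exists, then $\Delta(3-n_i^0,p_{ij},0)$ and $\Delta(3-n_i^0,0,p_{ik})$ are distinct nonempty maximal holes. They have size $1$ and are disjoint, so $n_i^0=2$ and $p_{ij}=p_{ik}=1$.

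Suppose that $n^0$ and some $n^k$ are both missing, and let $p_{ik}\le p_{jk}$. The holes $\Delta(0,0,p_{jk})$ and $\Delta(p_{ji},0,p_{ik})$ meet, since $r_j<3$. So they lie in a common unit hole, which forces $p_{ik}\ge2$. By \eqref{W}, the hole $\Delta(p_{ji},p_{ij},0)$ then has size at least $2$, which is impossible. Hence every face is of one of three kinds:
\begin{itemize}
\item[(I)] $n^0=(1,1,1)$;
\item[(II)] its neighbours are $(2,1,0)$ and $(-1,2,2)$, for some order of the indices;
\item[(III)] it has three neighbours of nonzero type.
\end{itemize}

\emph{Points.} Let $0\in X$, and let $k_1,k_2,k_3$ count its faces of each kind. A neighbour of nonzero type is a vector in $[-3,3]^4$ with two positive and two negative entries. Two such vectors with the same signs are too close, so $k_2+3k_3\le6$. We note two further restrictions.

(a) Faces of kind I with opposite signs have the same index. Indeed, $(3,-1,-1,-1)$ and $(1,-3,1,1)$ are at distance $2$.

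(b) Let $(0,s,i)$ have kind II with $n_k^0=2$, and let $(0,-s,k)$ not have kind III. Then the second face has kind II with $n_i^0=0$. Indeed, by symmetry the two neighbours of type $0$ are the points $(3,-2,-1,0)$ and $(c_1,-3,c_3,c_4)$, with $c_j\in\{0,1,2\}$. Separation forces $c_1=0$ or $c_3=2$. If $c_3=2$, then $(2,-3,-1,2)\in X$, and this point is at distance $2$ from the first one.

We have $k_1=8-k_2-k_3\ge2+2k_3$. If $k_3\ge1$, then by (a) the faces of kind I are the four faces of one sign, and $k_2=3$. This contradicts (b). So $k_3=0$.

Now (b) gives injections between the faces of kind II of the two signs. As $k_2\le6$, each sign has a face of kind I. By (a), each sign has exactly one, and the two have the same index, say $4$. For each sign, the position of the entry $2$ defines a permutation of $\{1,2,3\}$ without fixed points, hence a $3$-cycle. By (b), its inverse gives the position of the entry $0$ for the other sign. The two cycles are therefore not inverse to each other, so they coincide. After permuting the coordinates, the neighbours of type $0$ are $\pm\bb_1,\dots,\pm\bb_4$.

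Every point of $X$ has such a system of neighbours, and each of $\pm\bb_1,\pm\bb_2,\pm\bb_3$ belongs to only one system. So the system propagates, and $\Lambda\subseteq X$. A further point would give a disjoint translate of a Minkowski lattice inside $X$. This is impossible, since the balls have volume $18$ and $2\cdot18>19$.
\end{proof}

For an integer $R$, a \emph{displacement} is a map $f:\{z\in\Lambda:\|z\|\le R\}\to\HH$ with $f(0)=0$. A \emph{contact} is a pair $e=\{z,z'\}$ in this domain at distance $3$. If $z_l'-z_l=3$, its gap is $g_e=f_l(z')-f_l(z)$. For small $f$, this is the distance between the displaced points minus $3$. By Remark \ref{short}, contacts fall into seven classes under translation. The same terms are used for the other Minkowski lattices.

A point $x\in X$ is \emph{$(R,\eta)$-good} if the points of $X$ at distance less than $R+\frac12$ from $x$ are exactly the points $x+z+f(z)$, for some displacement $f$ of a Minkowski lattice with $\max\|f\|\le\eta$.

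\begin{lemma}\label{stable}
For all $R$ and $0<\eta<\frac12$ there are $R',c'>0$ with the following property. If a point $x$ of a $3$-separated set $X$ is not $(R,\eta)$-good, then $E(y)\ge19+c'$ for some $y\in X$ with $\|y-x\|\le R'$.
\end{lemma}

\begin{proof}
Otherwise there are sets $X_r$, $r=1,2,\dots$, in which $0$ is not good and $E<19+1/r$ within distance $r$ of $0$. A subsequence converges locally to a $3$-separated set $X$.

Fix a face of $X$ and a height $h$ that is not twice a gap. Every active neighbour in $X$ is a limit of active neighbours. Any other convergent sequence of active neighbours has an entry tending to $3$, so the area it removes tends to $0$. Hence $A_F(h)$ is the limit of the corresponding areas, and limits of disjoint holes are disjoint holes. So $\omega_F(h)$ is at most the lower limit of its values in $X_r$. By Theorem \ref{local} and Fatou's lemma, $\omega_F=0$ almost everywhere. By Theorem \ref{rigid}, $X$ is a Minkowski lattice. Then $0$ is good far enough along the subsequence, a contradiction.
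\end{proof}

\begin{lemma}\label{affine}
For every $R_0$ and all sufficiently large $R$, a displacement whose gaps are constant on each class is linear on $\{z:\|z\|\le R_0\}$.
\end{lemma}

\begin{proof}
Let $\partial_j$ be the difference operator along $\bb_j$. The identities below hold except within a bounded distance of the boundary of the domain. The hypothesis says that $\partial_4f_4$ is constant, and that $\partial_if_i$ and $\partial_{i-1}f_i$ are constant for $i=1,2,3$, with these indices taken modulo $3$. Applying $\partial_4\partial_{i+1}$ to $f_1+f_2+f_3+f_4=0$ gives $\partial_4\partial_{i+1}f_i=0$. So $\partial_{i+1}f_i$ is invariant under $\bb_4,\bb_i,\bb_{i-1}$, which generate $\Lambda$. Thus $f_1,f_2,f_3$ have constant first differences, and so does $f_4$.
\end{proof}

\section{Large minimum distance}\label{S7}

Theorem \ref{local} controls the regions that are far from a Minkowski lattice. Elsewhere we use a second way of sharing the volume, which is exact on lattices.

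Fix a smooth, even, compactly supported function $\varphi\ge0$ on $\HH$ that is positive for $\|u\|\le10$. With the convention $0/0=0$, put
\[
\tau_x(u)=\frac{\varphi(u-x)}{\sum_{y\in X}\varphi(u-y)},\qquad T(x)=\int\tau_x,
\]
\[
J(x,y)=\int_{W_x}\tau_y-\int_{W_y}\tau_x+K(x,y)-K(y,x).
\]
These quantities are bounded. There is an $R_0\ge20$ such that $T(x)$ and $J(x,y)$ depend only on the points within $R_0-1$ of $x$, and $J(x,y)=0$ for $\|x-y\|>R_0-1$. If $X$ is a translate of a lattice, then $T(x)$ is its covolume. Also $J(x,y)=0$ in this case, because the point reflection exchanging $x$ and $y$ preserves $X$.

Fix a large integer $R\geq 2R_0$ as in Lemma \ref{affine}. ``Good'' now means $(R,\eta)$-good, with $\eta$ small. Below, $C$ denotes absolute constants.

For a good point $x$, let $G(x)$ be the sum of the gaps of its displacement. These gaps are nonnegative. For $i\ne j$ in $\{1,2,3,4\}$, let $g_{ij}$ be the sum of the gaps of the three sides of the triangle $0,\ \bb_i,\ \bb_i+\bb_j$. Summing over the twelve ordered pairs, put
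\[
\mu(x)=g_{\{0,\bb_4\}}+\tfrac12\sum_{i\ne j}g_{ij}.
\]

\begin{lemma}\label{expand}
There is a linear form $B=\sum_eb_eg_e$, whose coefficients sum to zero over each class, such that for small $\eta$ and every good $x$,
\[
|J(x,y)|\le CG(x),\qquad T(x)-B(x)\ge19+\mu(x)-C\eta G(x).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the space of displacements with all gaps zero. By Lemma \ref{affine}, a small element of $\mathcal Z$ describes a lattice up to distance $R_0$. This lattice is $3$-separated by Remark \ref{short}. So it has $J=0$, and $T\ge19$ by Theorem \ref{local}. By linear algebra, the displacement $f$ of $x$ is within $CG(x)\le C^2\eta$ of some $f^*\in\mathcal Z$.

The function $J$ is Lipschitz on small displacements with nonnegative gaps. Indeed, only the fourteen contacts of a point can be active neighbours, and the links among them do not change. Each credit is a Lipschitz function, and each $W_x$ is a fixed Boolean combination of half-spaces that move by translation. This proves the first inequality.

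The function $T$ is smooth near $f=0$, and its restriction to $\mathcal Z$ has a local minimum at $0$. So its derivative $T_1$ at $0$ vanishes on $\mathcal Z$, and is a linear combination of the gaps. Moreover
\[
T(f)\ge T(f^*)+T_1(f-f^*)-C\eta G(x)\ge19+T_1(f)-C\eta G(x).
\]
Put $B=T_1-\mu$. To find the class sums, take $f$ linear, so that $T$ is the determinant of the displaced basis. In the matrix formed by the first three entries of $\bb_1,\bb_2,\bb_3$, the entries $3,0,-2$ have cofactors $9,6,4$. If this matrix changes by $(M_{ij})$, then the gaps of $\bb_i$, $\bb_{i-1}+\bb_i$ and $\bb_4$ are
\[
M_{ii},\qquad M_{ii}+M_{i-1,i},\qquad \textstyle\sum_{i,j}M_{ij}.
\]
These seven forms are independent, and their coefficients in $T_1$ are therefore $3$, $2$ and $4$. These are also the class sums of $\mu$.
\end{proof}

\begin{theorem}\label{large}
There is a $d_0$ such that, for $d\ge d_0$, a periodic $d$-separated subset of $\Z^3$ has density at most $1/N(d)$. Equality holds only for cosets of lattices.
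\end{theorem}

\begin{proof}
Let $\nu=3/d$, and let $X$ be the image of the code under $\nu\iota$. Let a period have volume $\mathcal V$ and contain $|X|$ points. We must show that $\mathcal V\ge N^*|X|$, where
\[
N^*=4\nu^3N(d)=19+6\epsilon\nu+O(\nu^2).
\]
We choose a small $\eta$, then a small $\kappa>0$, and then take $d$ large, with $\nu\le\eta$. Let $b$ be the number of bad (not good) points in a period. Call a point \emph{deep} if there is no bad point within distance $3R$.

\emph{Step 1: parity.} A triangle in $\Z^3$ has even perimeter. So $g_{ij}/\nu$ is a nonnegative integer of parity $\epsilon$. Consequently, for good $x$,
\[
\delta(x):=\mu(x)-6\epsilon\nu
\]
is a nonnegative integer multiple of $\nu$. For deep $x$, let $\delta^*(x)=\sum_{\|y-x\|\le2R}\delta(y)$. Every contact occurs in $\mu(y)$ for one of its ends $y$, so
\begin{equation}\label{G}
G(x)\le C\nu+C\delta^*(x).
\end{equation}
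We claim that every deep $x$ satisfies
\begin{equation}\label{deep}
T(x)-B(x)\ge N^*+\delta(x)-C\eta\,\delta^*(x).
\end{equation}
If $\delta^*(x)>0$, then $\delta^*(x)\ge\nu$, and the claim follows from Lemma \ref{expand} and \eqref{G}.

Let $\delta^*(x)=0$. Near $x$, the contacts of class $\bb_4$ have gap $0$, and every triangle $z,\ z+\bb_i,\ z+\bb_i+\bb_j$ has total gap $\epsilon\nu$. For distinct $i,j\le3$, all four faces of the tetrahedron
\[
z,\quad z+\bb_4,\quad z+\bb_4+\bb_i,\quad z+\bb_4+\bb_i+\bb_j
\]
are such triangles. Hence its opposite edges have equal gaps. It follows that the contacts of every class $\bb_j$ have gap $0$, and the remaining contacts have gap $\epsilon\nu$. Thus $B(x)=0$, and by Lemma \ref{affine} the set $X$ agrees near $x$ with a coset of a lattice. Before scaling, this lattice has a basis of the form \eqref{matrix}, where the $a_i$ are some positive integers of parity $\epsilon$ with sum $2d+3\epsilon$. Their product is largest when they differ by at most $2$. So $T(x)\ge N^*$, which proves \eqref{deep}.

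\emph{Step 2: joining the two estimates.} Put
\[
\chi_x=\min\bigl\{1,\ \kappa\exp(\eta\cdot\text{distance from $x$ to the bad points})\bigr\},
\]
with $\chi\equiv1$ if $b=0$. If $\|x-y\|\le2R$, then $|\chi_x-\chi_y|\le C\eta\chi_x$. At most $Cb$ points are not deep, and they have $\chi_x\le C\kappa$. At most $Mb$ points lie within $2R$ of a point with $\chi<1$, where $M$ depends only on $\eta$ and $\kappa$.

Let $\bar\chi=\sum_y\chi_y\tau_y\le1$. The sets $W_x$ are disjoint and $\sum_y\tau_y=1$ on each of them. Therefore
\begin{align}
\mathcal V&\ge\sum_x\chi_xT(x)+\sum_x\int_{W_x}(1-\bar\chi)\notag\\
&=\sum_x\bigl(\chi_xT(x)+(1-\chi_x)E(x)\bigr)+\tfrac12\sum_{x,y}(\chi_x-\chi_y)J(x,y).\label{mix}
\end{align}

\emph{Step 3: the error terms.} Let $S=\sum_{x\text{ deep}}\chi_x\delta(x)$. Then
\[
\sum_{x\text{ deep}}\chi_x\delta^*(x)\le CS+C\kappa b .
\]
In the last sum of \eqref{mix}, the points $x$ that are not deep contribute at most $C\kappa b$ in absolute value. A deep point contributes at most $C\eta\chi_xG(x)$, and nothing unless it is one of the $Mb$ points above. By \eqref{G}, the sum is at most
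\begin{equation}\label{err}
C\eta S+C\kappa b+CM\nu b
\end{equation}
in absolute value.

The same bound holds for $\sum_{x\text{ good}}\chi_xB(x)$. To see this, collect the terms belonging to one contact $e$ of $X$. Contacts with no deep end contribute at most $C\kappa b$ in total. Suppose that $e$ has a deep end $y$. All points $x$ within $2R$ of $y$ are good. Those within $R+1$ have the same Minkowski lattice as $y$, since their neighbourhoods overlap in a large ball. As $x$ varies, $e$ therefore takes each position of its class once, and its coefficients $b_e(x)$ sum to zero. Hence
\[
g_e\sum_x\chi_xb_e(x)=g_e\sum_x(\chi_x-\chi_y)b_e(x),
\]
which is estimated as before.

Finally, take $\kappa$ so small that $\kappa\exp(\eta R')\le\frac12$, with $R'$ from Lemma \ref{stable}. That lemma and $E\ge19$ give
\[
\sum_x(1-\chi_x)(E(x)-N^*)\ge c''b-CM\nu b,
\]
where $c''>0$ depends only on $\eta$. Inserting this, \eqref{deep} and \eqref{err} into \eqref{mix}, we obtain
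\[
\mathcal V-N^*|X|\ \ge\ (1-C\eta)S+(c''-C\kappa-CM\nu)\,b .
\]
By the order in which $\eta$, $\kappa$ and $d$ are chosen, both coefficients can be made positive. This proves the bound.

In the case of equality $b=S=0$. By Step 1, $X$ agrees with a coset of a lattice near each of its points, and points in contact have the same lattice. So $X$ contains a whole coset. Every point of $\HH$ is within distance $5$ of this coset, so $X$ has no other points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The cosets of the subgroup in Lemma \ref{lattice} form an interleaving scheme of degree $N(d)$. One of them has at least $|\GG|/N(d)$ points in $\GG$. Conversely, a code in $\GG$ repeated with periods $m_i+d-1$ is $d$-separated, so Theorems \ref{even} and \ref{large} give the upper bound in (1). Applying this bound to the colour classes in a large cube completes (2).

For (3), the preimage of the code in $\Z^3$ is periodic and $d$-separated, so the same two theorems apply. If $N(d)\mid m$, the subgroup in Lemma \ref{lattice} contains $m\Z^3$ and gives a code of size $m^3/N(d)$.
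\end{proof}

\begin{example}
Let $\GG=[0,99]^3$ and $d=8$. The bounds of \cite{GG} give $1740\le\mathcal A_\GG(3,8)\le50000$. Theorem \ref{main} gives $10870\le\mathcal A_\GG(3,8)\le13315$. It also shows that the largest code in $\Z_{92}^3$ with minimum Lee distance $8$ has exactly $8464$ words.
\end{example}

\begin{example}\label{five}
The map $x\mapsto x_1+5x_2+8x_3\bmod27$ is injective on the ball of radius $2$ in $\Z^3$. Its kernel is therefore $5$-separated and has density $1/27$, whereas $N(5)=29$. So Theorem \ref{main} does not extend to all odd $d$.
\end{example}

\section*{Conclusion}

For even $d$ and for large odd $d$, the densest codes in $\Z^3$ have density exactly $1/N(d)$, and nonlinear codes do no better than lattices. This determines $\mathcal A_\GG(3,d)$ up to a boundary term, and solves the three-dimensional interleaving problem for all but finitely many $d$.

The remaining values are odd and stay open. A quantitative form of Lemma \ref{stable} would give an explicit $d_0$. The boundary term in Theorem \ref{main}(1) is not determined here. The method relies on the octahedron having only four pairs of opposite faces, and it does not apply as it stands to $n\ge4$.

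\end{document}
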